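# A Short Consistency Proof for the Cochain Inner Product on Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential $1$-form on a sampled manifold is observed only through its integrals along short edges. Grande and Meilă showed that a density-corrected sum over these edges recovers the $L_2$ inner product of two forms, with bias $O(h^2)$ and sampling error $O_{\mathbb P}(\sqrt{\log N/(Nh^d)})$. We give a short, self-contained proof with the same hypotheses and rates. The bias bound follows because the population version of the estimator is an even function of the bandwidth. The sampling bound follows by averaging over one endpoint of each edge at a time. We need no U-statistic theory and no expansion of the forms, the density, or the volume element. The argument also gives almost sure convergence.

## 1 Introduction

Torsion angles of a molecule and the head direction of an animal are examples of circular quantities hidden in high-dimensional data. Persistent cohomology turns the resulting loops into circle-valued coordinates [6]. The CIRCOL method of Grande and Meilă [7] then matches these loops with angles that a scientist can interpret.

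This matching relies on energies and projections, and hence on an inner product of $1$-cochains. The inner product should reflect the shape of the data, however unevenly they were sampled. The main theorem of [7] guarantees this in the large-sample limit.

The proof in [7] runs through three lemmas, two corollaries and two propositions. Its geometric half expands edge integrals, the volume element and the density in normal coordinates, and follows the remainders through products and quotients. Its probabilistic half combines concentration of the vertex degrees with a Markov bound, a Hoeffding decomposition and two variance estimates.

**Contributions and outline.** We replace each half by one short lemma. For the geometry, we allow the bandwidth to be negative. The population quantity, denominators included, then becomes an even $C^2$ function of one real variable, so we only have to compute its value at zero. For the probability, we observe that the estimate which controls the vertex degrees also controls the edge sum itself.

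Section 2 fixes the continuous notation. Section 3 defines the estimator and states the theorem, and Section 4 discusses its scope. The complete proof is in Appendix A. Appendix B records two by-products that the proof does not use.

### 1.1 Related Work

The closest work is [7]. From it we keep the estimator, the population quantity that separates bias from sampling error, and the use of Bernstein's inequality for the degrees. We assume none of its lemmas.

Dividing a kernel by the degrees of both endpoints goes back to Coifman and Lafon [4]. For the resulting graph Dirichlet form, which corresponds to exact $1$-forms, Cheng and Wu [3, Theorem 6.3] obtain the same rate by reducing to a V-statistic. Lerch, Wahl and Zamolodtchikov [11] treat higher-degree forms with heat-kernel weights under uniform sampling. Lee and Maggs [10] prove convergence of cochain inner products in all degrees, uniformly over $C^2$-balls of forms, for a prescribed weight function and kernels that are Lipschitz inside their support. Both of these papers use U-statistics, and both reach conclusions beyond the theorem considered here.

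Our tools are classical. Concentration of the kernel sum at a single vertex is the standard route to pointwise consistency of graph Laplacians [2, 9], and Lemma A.2 is an estimate of that kind. Kernel symmetry is usually exploited term by term after a Taylor expansion, as in [1, 4, 7]. We apply it once, to the whole functional. This idea is borrowed from numerical analysis, where symmetric schemes have errors that are even in the step size [8, Section II.8]. The rescaling $(x,v,t)\mapsto(x,\exp_x tv)$ is also familiar from Connes' tangent groupoid [5, Section II.5].

## 2 Differential forms on manifolds

Throughout, $(\mathcal M,g)$ is a smooth compact Riemannian manifold without boundary. We write $d$ for its dimension, $\mu$ for its volume measure, $d_{\mathcal M}$ for its distance and $\operatorname{inj}(\mathcal M)>0$ for its injectivity radius.

**The continuous inner product.** For smooth $1$-forms $\alpha,\beta$, we want to estimate

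$$
\langle\alpha,\beta\rangle_{L_2(\mu)}=\int_{\mathcal M}\langle\alpha_x,\beta_x\rangle_g\,d\mu(x).
$$

**Edge integrals.** When $d_{\mathcal M}(x,y)<\operatorname{inj}(\mathcal M)$, we denote by $\alpha(x,y)$ the integral of $\alpha$ along the shortest geodesic from $x$ to $y$. It satisfies

$$
\alpha(y,x)=-\alpha(x,y),\qquad |\alpha(x,y)|\le\|\alpha\|_\infty\,d_{\mathcal M}(x,y). \tag{2.1}
$$

## 3 Discrete setting

**The kernel.** Fix a bounded measurable function $\kappa\colon[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$. For a bandwidth $h>0$, put

$$
K_h(x,y)=h^{-d}\kappa\!\left(\frac{d_{\mathcal M}(x,y)}{h}\right),\qquad
m_0=\int_{\mathbb R^d}\kappa(|v|)\,dv,\qquad
m_2=\int_{\mathbb R^d}\kappa(|v|)\,|v|^2\,dv .
$$

We require $m_2>0$, which forces $m_0>0$. The profile $\kappa$ need not be continuous or monotone.

**The inner product on cochains.** Consider a simplicial complex with vertices $x_1,\dots,x_N\in\mathcal M$, and let $E_1$ list each of its edges with one orientation. Write $K_{ij}=K_h(x_i,x_j)$, and let $q_i=\sum_{j\ne i}K_{ij}$ be the degree of $x_i$. The inner product of [7] is

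$$
\langle c,c'\rangle_M=\frac{2dm_0^2}{m_2h^2}\sum_{\substack{e=(x_i,x_j)\in E_1\\ K_{ij}>0}}\frac{K_{ij}}{q_iq_j}\,c(e)\,c'(e), \tag{3.1}
$$

where $M$ stands for the diagonal matrix of edge weights. For $h<\operatorname{inj}(\mathcal M)$, a form $\alpha$ gives a value $c_\alpha(e)=\alpha(x_i,x_j)$ on every edge in this sum.

The following is [7, Theorem 3.1] in the more general version from the appendix of that paper, where the density is only $C^2$. We add an explicit failure probability.

**Theorem 3.1 (Consistency).** *With $\mathcal M$ and $\kappa$ as above, suppose that*

1. *the points $x_1,\dots,x_N$ are independent with common law $\nu=\pi\mu$, for a positive density $\pi\in C^2(\mathcal M)$;*
2. *the bandwidths $h=h_N$ satisfy $h\to0$ and $\eta:=\sqrt{\log N/(Nh^d)}\to0$;*
3. *each pair $i\neq j$ with $K_{ij}>0$ spans an edge of the complex.*

*Fix smooth $1$-forms $\alpha,\beta$. There are a constant $C$ and deterministic numbers $I(h)$ such that, for all large $N$,*

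$$
\bigl|I(h)-\langle\alpha,\beta\rangle_{L_2(\mu)}\bigr|\le Ch^2,
\qquad
\mathbb P\Bigl(\bigl|\langle c_\alpha,c_\beta\rangle_M-I(h)\bigr|>C\eta\Bigr)\le\frac{6}{N^2}.
$$

*Consequently*

$$
\langle c_\alpha,c_\beta\rangle_M=\langle\alpha,\beta\rangle_{L_2(\mu)}+O(h_N^2)+O_{\mathbb P}\!\left(\sqrt{\frac{\log N}{Nh_N^d}}\right),
$$

*and $\langle c_\alpha,c_\beta\rangle_M\to\langle\alpha,\beta\rangle_{L_2(\mu)}$ both in probability and almost surely.*

The intuition is as follows. A neighbour of $x$ has the form $\exp_x(hv)$ with $|v|<1$. Reversing the signs of both $h$ and $v$ gives the same neighbour, so the population average over all $v$ is even in $h$ and has no linear term.

On the random side, fixing one endpoint $x_i$ makes the terms indexed by the other endpoint independent. Their average is within $O(\eta)$ of a bounded function of $x_i$ alone, and the remaining average over $i$ again has independent terms. Nothing finer is needed for this rate, because replacing the degrees already costs $O(\eta)$.

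## 4 Discussion

**Summary.** The theorem rests on two facts:

1. The population quantity is an even $C^2$ function of the bandwidth (Lemma A.1). This replaces the localisation lemma, the kernel-mass expansion and both pairwise formulas of [7].
2. Kernel sums concentrate at every vertex (Lemma A.2). The original proof needs this for the degrees. Using it a second time removes the Markov bound on the edge sum, the Hoeffding decomposition and the variance estimates.

**Limitations.** As in [7], the forms are fixed before the sample is drawn, and the points lie exactly on a manifold without boundary. The theorem therefore does not cover data-dependent cochains such as discrete harmonic representatives; see [10] for results in that direction. We do not claim that the sampling rate is optimal.

**Future work.** The reflection can be applied to all edge vectors at one vertex of a simplex simultaneously. It may therefore also shorten bias computations for cochains of higher degree.

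## A Proof of the consistency theorem

All constants implied by $O(\cdot)$ are deterministic and independent of $N$, the bandwidth, and the points or indices involved.

### Step 1: Let the bandwidth change sign

Let $J(x,\xi)$ be the Jacobian of $\exp_x$ at $\xi\in T_x\mathcal M$. We use only that $J$ is smooth for $|\xi|<\operatorname{inj}(\mathcal M)$ and that $J(x,0)=1$.

Fix $0<r<\operatorname{inj}(\mathcal M)$. For $t\in[-r,r]$ and $v$ in the closed unit ball $B_x\subset T_x\mathcal M$, write $\gamma_v(t)=\exp_x(tv)$ and set

$$
k_t(x,v)=\kappa(|v|)\,\pi(\exp_x tv)\,J(x,tv),\qquad
p_t(x)=\int_{B_x}k_t(x,v)\,dv,
$$

$$
a_t(x,v)=\int_0^1\alpha\bigl(\dot\gamma_v(st)\bigr)\,ds,\qquad
b_t(x,v)=\int_0^1\beta\bigl(\dot\gamma_v(st)\bigr)\,ds .
$$

At $t=h\in(0,r]$, these describe the kernel and the edge integrals in the coordinates $y=\exp_x(hv)$. Indeed, for bounded measurable $\varphi$, substitution gives

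$$
\int_{\mathcal M}K_h(x,y)\varphi(y)\,d\nu(y)=\int_{B_x}k_h(x,v)\,\varphi(\exp_x hv)\,dv,
\qquad
\alpha(x,\exp_x hv)=h\,a_h(x,v), \tag{A.1}
$$

and likewise for $\beta$. In particular, $p_h(x)=\int K_h(x,y)\,d\nu(y)$.

In a local orthonormal frame, $\kappa(|v|)\,dv$ is a fixed finite measure on the unit ball of $\mathbb R^d$, and all other factors above are $C^2$ in $(t,x,v)$. We may therefore differentiate twice under the integral without ever differentiating $\kappa$. Thus $p_t(x)$ is $C^2$ in $(t,x)$, and bounded by compactness. Since $p_0=m_0\pi>0$, we can shrink $r$ so that $p_t(x)$ is also bounded away from zero. Define

$$
I(t)=\frac{dm_0^2}{m_2}\int_{\mathcal M}\int_{B_x}\frac{a_t(x,v)\,b_t(x,v)}{p_t(x)\,p_t(\exp_x tv)}\,k_t(x,v)\,dv\,d\nu(x),\qquad |t|\le r .
$$

By the same differentiation under the integral, $I$ is $C^2$ on $[-r,r]$.

**Lemma A.1 (Reflection).** *The function $I$ is even, and $I(t)=\langle\alpha,\beta\rangle_{L_2(\mu)}+O(t^2)$.*

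*Proof.* The map $(t,v)\mapsto(-t,-v)$ preserves $tv$ and $|v|$, and hence $k$. It reverses the signs of both $a$ and $b$, because $\dot\gamma_{-v}(-s)=-\dot\gamma_v(s)$. Substituting $-v$ for $v$ therefore gives first $p_{-t}=p_t$ and then $I(-t)=I(t)$. Hence $I'(0)=0$ and $I(t)=I(0)+O(t^2)$.

At $t=0$ we have $a_0=\alpha_x(v)$, $b_0=\beta_x(v)$, $k_0=\kappa(|v|)\pi(x)$ and $p_0=m_0\pi$. The density cancels, leaving

$$
I(0)=\frac{d}{m_2}\int_{\mathcal M}\int_{B_x}\kappa(|v|)\,\alpha_x(v)\beta_x(v)\,dv\,d\mu(x)=\langle\alpha,\beta\rangle_{L_2(\mu)} .
$$

For the last equality, the matrix $\int\kappa(|v|)\,vv^\top dv$ commutes with all orthogonal maps and has trace $m_2$, so it equals $(m_2/d)\,\mathrm{Id}$. ∎

### Step 2: Average over one index at a time

We use the following elementary form of Bernstein's inequality. If $Z_1,\dots,Z_n$ are i.i.d. with $|Z_1|\le L$ and $\mathbb EZ_1^2\le L$, then

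$$
\mathbb P\Bigl(\Bigl|\frac1n\sum_{j=1}^nZ_j-\mathbb EZ_1\Bigr|>s\Bigr)\le2e^{-ns^2/(4L)}\qquad(0<s\le1). \tag{A.2}
$$

To see this, take $\lambda=\pm s/(2L)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\lambda Z_1}\le\exp(\lambda\mathbb EZ_1+\lambda^2L)$. Each tail thus has probability at most $\exp(-n|\lambda|s+n\lambda^2L)=e^{-ns^2/(4L)}$.

**Lemma A.2 (Vertex sums).** *Let $f=f_N\colon\mathcal M\times\mathcal M\to\mathbb R$ be deterministic, measurable and bounded uniformly in $N$. Put $\bar f(x)=\int K_h(x,y)f(x,y)\,d\nu(y)$. Under assumptions 1 and 2, for large $N$ and with probability at least $1-3N^{-2}$,*

$$
\frac1N\sum_{j\ne i}K_{ij}f(x_i,x_j)=\bar f(x_i)+O(\eta)\quad\text{for every } i, \tag{A.3}
$$

$$
\frac1N\sum_{i}\bar f(x_i)=\int\bar f\,d\nu+O(\eta). \tag{A.4}
$$

*Proof.* We have $0\le K_h\le\|\kappa\|_\infty h^{-d}$ and $\int K_h(x,y)\,d\nu(y)=p_h(x)=O(1)$. Conditionally on $x_i$, the $N-1$ terms in (A.3) are i.i.d. with mean $\bar f(x_i)=O(1)$. By the two bounds on $K_h$, their absolute values and second moments are at most $L=C_1h^{-d}$ for a constant $C_1$. The $N$ terms in (A.4) are i.i.d. and $O(1)$, so they obey the same bounds after enlarging $C_1$.

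Apply (A.2) to these $N+1$ averages with $s=\sqrt{24C_1}\,\eta$, which is at most $1$ for large $N$. As $n\ge N/2$, each failure probability is at most $2N^{-3}$, and their sum is at most $3N^{-2}$. Finally, dividing by $N$ instead of $N-1$ in (A.3) costs $O(1/N)=O(\eta)$. ∎

### Step 3: Apply the vertex estimate twice

*Proof of Theorem 3.1.* Take $N$ so large that $h\le r$. Lemma A.1 is the bias bound. For the sampling bound, set

$$
f(x,y)=\frac{dm_0^2}{m_2}\,\frac{\alpha(x,y)\,\beta(x,y)}{h^2\,p_h(x)\,p_h(y)}\quad\text{if }d_{\mathcal M}(x,y)<h,
$$

and $f(x,y)=0$ otherwise. By (2.1) and the lower bound on $p_h$, this function is symmetric and $O(1)$. By (A.1), $\int\bar f\,d\nu=I(h)$.

With probability at least $1-6N^{-2}$, the conclusions of Lemma A.2 hold both for the constant function $1$ and for $f$. For the constant function, (A.3) reads $q_i/N=p_h(x_i)+O(\eta)$. As $p_h$ is bounded above and away from zero and $\eta\to0$, for large $N$ all $q_i$ are positive and

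$$
\frac{Np_h(x_i)}{q_i}=1+O(\eta),\qquad
\frac1{N^2}\sum_i\sum_{j\ne i}K_{ij}=\frac1N\sum_i\frac{q_i}{N}=O(1). \tag{A.5}
$$

By assumption 3 and the symmetry of $f$, the factor $2$ in (3.1) turns the edge sum into a sum over ordered pairs. Therefore

$$
\begin{aligned}
\langle c_\alpha,c_\beta\rangle_M
&=\frac1{N^2}\sum_i\sum_{j\ne i}K_{ij}\,f(x_i,x_j)\,\frac{Np_h(x_i)}{q_i}\,\frac{Np_h(x_j)}{q_j}\\
&=\frac1{N^2}\sum_i\sum_{j\ne i}K_{ij}\,f(x_i,x_j)+O(\eta)&&\text{by (A.5) and } f=O(1),\\
&=\frac1N\sum_i\bar f(x_i)+O(\eta)&&\text{by (A.3)},\\
&=I(h)+O(\eta)&&\text{by (A.4)}.
\end{aligned}
$$

This is the sampling bound. Since $\sum_N6N^{-2}<\infty$, almost sure convergence follows from the Borel–Cantelli lemma. ∎

## B Remarks on the choice of bandwidth and distance

**Bandwidth.** Taking $h\asymp(\log N/N)^{1/(d+4)}$ balances the two errors and recovers the rate $(\log N/N)^{2/(d+4)}$ of [7]. For smoother densities, the evenness of $I$ also permits classical Richardson extrapolation.

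**Corollary B.1 (Two bandwidths).** *Let $S(h)$ denote $\langle c_\alpha,c_\beta\rangle_M$ at bandwidth $h$. In the setting of Theorem 3.1, suppose that $\pi\in C^4(\mathcal M)$ and that assumption 3 also holds at bandwidth $h/2$. Then*

$$
\frac{4S(h/2)-S(h)}{3}=\langle\alpha,\beta\rangle_{L_2(\mu)}+O(h^4)+O_{\mathbb P}(\eta).
$$

*Proof.* Now $I$ is even and $C^4$, so $I(t)=I(0)+\tfrac12I''(0)t^2+O(t^4)$. The combination cancels the quadratic term, and the sampling bound applies at both bandwidths. ∎

The combined edge weights can be negative, so this estimator need not be an inner product on cochains.

**Distance.** In practice, one observes Euclidean distances between the points. The proof covers this case after a change of chart, which is the Morse lemma with parameters.

**Corollary B.2 (Ambient distances).** *If $\mathcal M$ is smoothly and isometrically embedded in $\mathbb R^D$, then Theorem 3.1 also holds for $K_h(x,y)=h^{-d}\kappa(\|x-y\|/h)$.*

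*Proof.* Write $\exp_x\xi-x=G\xi$, where $G=G(x,\xi)=\int_0^1(D\exp_x)_{s\xi}\,ds$. At $\xi=0$ we have $G^\top G=\mathrm{Id}$. The map $\xi\mapsto(G^\top G)^{1/2}\xi$ is therefore smooth near zero, with derivative $\mathrm{Id}$ at zero. By the inverse function theorem and compactness, it has a local inverse on a ball of uniform radius, depending smoothly on $x$.

Composing this inverse with $\exp_x$ gives charts $\phi_x$ with

$$
\phi_x(0)=x,\qquad (D\phi_x)_0=\mathrm{Id},\qquad \|\phi_x(u)-x\|=|u| .
$$

Since $\mathcal M$ is compact and embedded, for small $h$ every $y\in\mathcal M$ with $\|x-y\|<h$ lies in this chart and satisfies $d_{\mathcal M}(x,y)=O(h)$.

In Step 1, use $\phi_x$ and its Jacobian in place of $\exp_x$ and $J$. With $A_x(u)=\alpha(x,\phi_x(u))$, define $a_t(x,v)=\int_0^1(DA_x)_{stv}[v]\,ds$, and define $b_t$ in the same way from $\beta$. These functions are smooth, satisfy (A.1), change sign under $(t,v)\mapsto(-t,-v)$, and equal $\alpha_x(v)$ and $\beta_x(v)$ at $t=0$. The rest of Appendix A applies unchanged, with $f$ now supported on $\|x-y\|<h$. ∎
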